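\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\qmin}{q_{\min}}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{\LARGE \bf
A Flat Polynomial System Requiring\\ Local Flat Outputs of Unbounded Order
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
The order of a flat output counts the time derivatives of the input on which it depends. A flat system is known which has no flat output of order zero. We show that, even for one fixed system, there need not be any finite order which suffices throughout the state space. We give a polynomial system with nine states and five inputs which is locally flat on an open and dense set containing all equilibria. On this set, the least order of a real-valued local flat output lies between $x_6^2/4$ and $x_6^2+14$, where $x_6$ is one of the states, and the lower bound is valid at all other points as well. For every $q$, there is thus an open region of the state space over which the system is generically flat but nowhere has a flat output of order $q$. The dimension required of a locally linearizing dynamic compensator, endogenous or not, is unbounded too. The proof is a descent through an infinite sequence of representations of the system.
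\end{abstract}

\section{INTRODUCTION}

Differential flatness goes back to Fliess, L\'evine, Martin and Rouchon \cite{FLMR95,FLMR99} and has become a standard tool for trajectory planning and tracking. A system
\begin{align}\label{eq:sys}
	\dot{x}=f(x,u)
\end{align}
with $n$ states and $m$ inputs is flat if its state and input can locally be recovered, without integration, from $m$ functions
\begin{align}\label{eq:y}
	y=\varphi(x,u,\dot{u},\ldots,u^{(q)})
\end{align}
and finitely many of their time derivatives. We then call \eqref{eq:y} a flat output of order $q$. Those of order zero are the $(x,u)$-flat outputs. Tests for flatness are available for special classes, among them two-input driftless systems \cite{MR94} and systems which become static feedback linearizable by prolonging their original inputs \cite{Levine23}. Linearization by prolonging transformed inputs has recently been studied in \cite{HGS26}. Results which exclude flat outputs are scarcer. They include the ruled manifold criterion \cite{Sluis93,Rouchon94}, and the lower bounds of \cite{AP07} on the order of a parameterization of certain two-input systems.

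A search for flat outputs usually starts by fixing $q$, so one would like to know how large $q$ has to be. Martin, Murray and Rouchon \cite{MMR03} asked for a bound in terms of the dimensions of the system. The closest earlier result to ours is due to Gst\"ottner, Kolar and Sch\"oberl \cite{GKS22}. They proved that the flat system
\begin{align*}
	\dot{x}_1=u_1\,,\qquad\dot{x}_2=u_2\,,\qquad\dot{x}_3=x_1+\tfrac{u_2^2}{2u_1}
\end{align*}
has no flat output of order zero, and conjectured that for each $q$ some flat system has no flat output of order $q$.

In that conjecture, the system may change with $q$. Since flatness is a local property, there is a more basic question: given \emph{one} system which is flat at generic points, does some finite $q$ work at generic points? We show that the answer is negative, even for polynomial systems. Consider
\begin{align}\label{eq:ex}
	\begin{aligned}
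		\dot{x}_1&=x_2\,,\qquad\dot{x}_2=u_1\,,\qquad\dot{x}_3=u_2\,,\\
		\dot{x}_4&=u_3\,,\qquad\dot{x}_5=u_4-x_5\,,\qquad\dot{x}_6=u_5\,,\\
		\dot{x}_7&=x_4+2x_2u_2-u_3^2\,,\\
		\dot{x}_8&=-x_9-R\,,\\
		\dot{x}_9&=x_4-4x_8+x_2^2+u_2^2-2u_1u_2-2R\,,
	\end{aligned}
\end{align}
where
\begin{align}\label{eq:R}
	R=g(x_6)u_3^2+u_4^2+u_5^2
\end{align}
and $g(x_6)=x_6^2+9$. We prove that \eqref{eq:ex} is flat on an open and dense set which contains every equilibrium. On this set, the least order $\qmin$ of a real-valued local flat output satisfies
\begin{align}\label{eq:main}
	\tfrac{1}{4}x_6^2<\qmin<x_6^2+14\,,
\end{align}
and the lower bound holds at every point. Like the example of \cite{GKS22}, the system thus has no $(x,u)$-flat output anywhere. In addition, for every $q$, it has no flat output of order $q$ anywhere in the region $x_6^2>4q$. Finitely many flat outputs therefore cover neither a dense set nor all equilibria. (For the covering of a system by flat charts, see \cite{KLO18}.)
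\begin{remark}
	A family of systems with growing $q$ does not by itself give such a result. Polynomial systems cannot be patched together, and adjoining a parameter as a constant state destroys controllability. In the other direction, our proof allows any smooth $g\geq 0$, and constant functions $g$ give the conjecture of \cite{GKS22} as a by-product.
\end{remark}

Section II provides two tools for counting derivatives. In Section III we state the main theorem, prove the lower bound and draw some consequences. The flat outputs are constructed in the appendix.

\section{PRELIMINARIES}

A \emph{point} of the system \eqref{eq:sys} is a sequence $p=(x,u,\dot{u},\ddot{u},\ldots)$. The set $\M$ of all points carries the product topology. Functions are real-valued and smooth, and each of them depends on finitely many coordinates. A dot denotes the total time derivative along \eqref{eq:sys}. An \emph{equilibrium} is a point with $f(x,u)=0$ and $\dot{u}=\ddot{u}=\ldots=0$. At an equilibrium, the time derivative of every function vanishes.
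\begin{definition}\label{def:flat}
	Let $q\geq 0$. An $m$-tuple $\varphi$ of functions of $x,u,\ldots,u^{(q)}$, defined near $p\in\M$, is a flat output of order $q$ at $p$ if there are an integer $\rho$ and smooth maps $F_x$, $F_u$ with
	\begin{align}\label{eq:param}
		x=F_x(\varphi,\ldots,\varphi^{(\rho)})\,,\quad u=F_u(\varphi,\ldots,\varphi^{(\rho)})
	\end{align}
	near $p$. We denote the least such $q$ by $\qmin(p)$, and set $\qmin(p)=\infty$ if there is none. The system is flat at $p$ if $\qmin(p)<\infty$.
\end{definition}

With this convention, a flat output of order $q$ is also one of every higher order. We use the standard fact that, for every $N$, the differentials $\D\varphi,\ldots,\D\varphi^{(N)}$ of a flat output are linearly independent at generic points, see e.g. \cite{FLMR99,HGS26}. Our lower bound needs only the following weaker notion, in which $y$ need not be expressible by the system variables.
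\begin{definition}\label{def:param}
	Let $y$ have any finite number of components, and let $W$ be a nonempty open set in the space with the independent coordinates $y,\dot{y},\ddot{y},\ldots$. A parameterization of \eqref{eq:sys} is a pair of maps $F_x$, $F_u$ on $W$ with $\dot{F}_x=f(F_x,F_u)$. It has order at most $r\geq 0$ if $\partial F_x/\partial y_j^{(l)}=0$ on $W$ for all $j$ and all $l>r$.
\end{definition}

Fix one component $y_j$ and put $\partial_l=\partial/\partial y_j^{(l)}$. For a function $\phi$ on $W$ and an integer $s\geq-1$, we write $\ord\phi\leq s$ if $\partial_l\phi=0$ on $W$ for all $l>s$. The next lemma is the argument on highest derivatives which goes back to Hilbert \cite{Hilbert12} and underlies the criterion of \cite{Sluis93,Rouchon94}.
\begin{lemma}\label{lem:ord}
	Let $s\geq 0$.
	\begin{itemize}
		\item[a)] If $\ord\phi\leq s$, then $\ord\dot{\phi}\leq s+1$, $\partial_{s+1}\dot{\phi}=\partial_s\phi$ and $\partial_{s+1}^2\dot{\phi}=0$.
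		\item[b)] If $\ord\dot{\phi}\leq s+1$, or if $\ord(\ddot{\phi}-4\phi)\leq s+2$, then $\ord\phi\leq s$.
	\end{itemize}
\end{lemma}
\textit{Proof.} Part a) follows from the identity $\partial_{l+1}\dot{\phi}=\tfrac{\D}{\D t}(\partial_{l+1}\phi)+\partial_l\phi$. For b), suppose that the largest $l$ with $\partial_l\phi\not\equiv 0$ exceeds $s$. By a), both $\partial_{l+1}\dot{\phi}$ and $\partial_{l+2}(\ddot{\phi}-4\phi)$ equal $\partial_l\phi$, which contradicts either hypothesis.\hfill$\square$

A flat output of low order yields a parameterization of low order. Bounds of this kind are known, see Kolar, Sch\"oberl and Schlacher \cite{KSS16}. For completeness, we prove the version needed here.
\begin{proposition}\label{prop:bound}
	Let \eqref{eq:sys} have a flat output of order $q$ at $p$, and let $U$ be a neighborhood of $p$. Then there is a parameterization of order at most $n+(m-1)q-1$ such that $F_x$ is a submersion and each of its values is the state of a point of $U$.
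\end{proposition}
\textit{Proof.} Put $N=2\rho+q+1$. Replace $U$ by a nonempty open subset on which \eqref{eq:param} holds and $\D\varphi,\ldots,\D\varphi^{(N)}$ are independent. The image of $U$ under $(\varphi,\ldots,\varphi^{(N)})$ is open. Let $W$ consist of all $(y,\dot{y},\ldots)$ for which $(y,\ldots,y^{(N)})$ lies in this image. Differentiating \eqref{eq:param} shows that $\dot{F}_x=f(F_x,F_u)$ on $W$, and \eqref{eq:param} also shows that $F_x$ is a submersion.

Let $r\leq\rho$ be the largest integer such that $h=\partial F_{x_i}/\partial y_j^{(r)}$ does not vanish identically on $W$ for some $i$ and $j$. By Lemma \ref{lem:ord}a), the $l$-th time derivative of $F_{x_i}$ involves no derivative of $y$ beyond $y^{(r+l)}$, and its partial derivative with respect to $y_j^{(r+l)}$ is $h$. Since $2r+q\leq N$, the $mr+q+r+1$ functions
\begin{align*}
	\varphi,\ldots,\varphi^{(r-1)},\quad x_i,\dot{x}_i,\ldots,x_i^{(q+r)}
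\end{align*}
have independent differentials at every point of $U$ where $h\neq 0$. They depend only on the $n+m(q+r)$ variables $x,u,\ldots,u^{(q+r-1)}$. Hence $mr+q+r+1\leq n+m(q+r)$, that is, $r\leq n+(m-1)q-1$.\hfill$\square$

\section{EXAMPLE}

We return to the system \eqref{eq:ex}, now with a general function $g$ in \eqref{eq:R}.
\begin{theorem}\label{thm:main}
	Let $I\subset\R$ be open, let $g:I\to[0,\infty)$ be smooth, and consider the system \eqref{eq:ex} for $x_6\in I$.
	\begin{itemize}
		\item[a)] At every point of $\M$,
		\begin{align*}
			\qmin\geq\tfrac{1}{4}\left(g(x_6)-\tfrac{17}{2}\right).
		\end{align*}
		\item[b)] On an open and dense subset of $\M$ which contains all equilibria, the system is flat and $\qmin<g(x_6)+5$.
	\end{itemize}
\end{theorem}

For $I=\R$ and $g(x_6)=x_6^2+9$, this gives \eqref{eq:main}. Part b) is proved in the appendix.

For part a), we first rewrite the system in infinitely many ways, indexed by $k\in\Z$. We then show that, as long as $k+\tfrac{1}{2}<g(x_6)$, the order of the relevant variables in a parameterization can be lowered by one at the cost of changing $k$ by at most one. Starting from $k=0$, a parameterization of low order runs out of derivatives before $k+\tfrac{1}{2}$ can reach $g(x_6)$.

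\subsection{A Sequence of Representations}

Put $\kappa_k=k+\tfrac{1}{2}$, which is nonzero for all $k\in\Z$. Starting from $w_0=2x_1$ and $w_1=2x_3$, define functions $w_k$ on $\M$ for all $k\in\Z$ by solving
\begin{align}\label{eq:rec}
	\dot{w}_k=\kappa_kw_{k+1}-\kappa_{k-1}w_{k-1}
\end{align}
for $w_{k+1}$ or for $w_{k-1}$. The derivatives $a_k=\dot{w}_k$ satisfy the same recurrence. Define
\begin{align}
	Q_k&=\kappa_ka_ka_{k+1}\,,\nonumber\\
	T_k&=\kappa_k^2(a_k^2+a_{k+1}^2)-\kappa_ka_{k+1}\dot{a}_k\,.\label{eq:T1}
\end{align}
Eliminating $\dot{a}_k$ by the recurrence gives the second expression
\begin{align}\label{eq:T2}
	T_k=\kappa_k^2a_k^2+\kappa_{k-1}\kappa_ka_{k-1}a_{k+1}\,.
\end{align}
Finally, set $(A_0,B_0,C_0)=(x_7,x_8,x_9)$ and define $A_k$, $B_k$, $C_k$ for all $k\in\Z$ by
\begin{align}\label{eq:ABC}
	\begin{aligned}
		A_k-A_{k-1}&=\tfrac{1}{2}a_k^2\,,\\
		B_k-B_{k-1}&=\tfrac{1}{2}ka_k^2\,,\\
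		C_k-C_{k-1}&=Q_{k-1}\,.
	\end{aligned}
\end{align}
\begin{lemma}\label{lem:rep}
	For every $k\in\Z$,
	\begin{align}
		\dot{A}_k&=x_4+Q_k-u_3^2\,,\label{eq:A}\\
		\dot{B}_k&=-C_k+kQ_k-R\,,\label{eq:B}\\
		\dot{C}_k&=x_4-4B_k+T_k-2R\,.\label{eq:C}
	\end{align}
\end{lemma}
\textit{Proof.} We have $a_0=2x_2$, $\dot{a}_0=2u_1$ and $a_1=2u_2$. Hence $Q_0=2x_2u_2$ and $T_0=x_2^2+u_2^2-2u_1u_2$, and for $k=0$ the assertion consists of the last three equations of \eqref{eq:ex}. The recurrence gives
\begin{align}\label{eq:dQ}
	Q_k-Q_{k-1}=a_k\dot{a}_k
\end{align}
and, together with \eqref{eq:T1},
\begin{align*}
	T_{k-1}+\dot{Q}_{k-1}&=\kappa_{k-1}^2(a_{k-1}^2+a_k^2)+\kappa_{k-1}a_{k-1}\dot{a}_k\\
	&=\kappa_{k-1}^2a_k^2+\kappa_{k-1}\kappa_ka_{k-1}a_{k+1}\,.
\end{align*}
Since $\kappa_k^2-\kappa_{k-1}^2=2k$, comparison with \eqref{eq:T2} yields
\begin{align}\label{eq:dT}
	T_k-T_{k-1}=\dot{Q}_{k-1}+2ka_k^2\,.
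\end{align}
Now consider the three expressions
\begin{align*}
	\dot{A}_k-Q_k\,,\quad\dot{B}_k+C_k-kQ_k\,,\quad\dot{C}_k+4B_k-T_k\,.
\end{align*}
By \eqref{eq:ABC}, their increments from $k-1$ to $k$ are, respectively,
\begin{align*}
	&a_k\dot{a}_k-(Q_k-Q_{k-1})\,,\\
	&ka_k\dot{a}_k-k(Q_k-Q_{k-1})\,,\\
	&\dot{Q}_{k-1}+2ka_k^2-(T_k-T_{k-1})\,.
\end{align*}
These vanish by \eqref{eq:dQ} and \eqref{eq:dT}. The three expressions are thus independent of $k$, and the assertion follows from the case $k=0$.\hfill$\square$

\subsection{The Descent}

Let a parameterization of \eqref{eq:ex} on $W$ be given. Substituting $F_x$, $F_u$, $\dot{F}_u,\ldots$ for $x$, $u$, $\dot{u},\ldots$ turns functions on $\M$ into functions on $W$, for which we keep the same symbols. The substitution commutes with time differentiation, so all identities above hold on $W$.

Fix a component $y_j$, to which $\partial_l$ and $\ord$ refer. We say that $P(k,s)$ holds if
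\begin{align*}
	\ord\phi\leq s\quad\text{for all }\phi\in\{w_k,w_{k+1},x_4,x_5,x_6\}\,.
\end{align*}
\begin{lemma}\label{lem:descent}
	Let $s\geq 0$, and assume that $P(k,s)$ and $g(x_6)>\kappa_k$ hold on $W$. Then there is a $k'\in\{k-1,k,k+1\}$ such that $P(k',s-1)$ holds on a nonempty open subset of $W$.
\end{lemma}
\textit{Proof.} Write $\xi_l=\partial_sw_l$ and
\begin{align*}
	\eta_3=\partial_sx_4\,,\qquad\eta_4=\partial_sx_5\,,\qquad\eta_5=\partial_sx_6\,.
\end{align*}
By Lemma \ref{lem:ord}a), the functions $u_3=\dot{x}_4$, $u_4=\dot{x}_5+x_5$ and $u_5=\dot{x}_6$ have order at most $s+1$ and are affine in $y_j^{(s+1)}$, with slopes $\eta_3$, $\eta_4$ and $\eta_5$. The same holds for $a_l$, with slope $\xi_l$, whenever $\ord w_l\leq s$.

\textit{\textbf{Step 1.}} We show that, for any index $l$, the property $P(l,s)$ implies
\begin{align}\label{eq:orders}
	\ord A_l\leq s\,,\quad\ord B_l\leq s\,,\quad\ord C_l\leq s+1\,.
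\end{align}
Indeed, $Q_l$ and $R$ then have order at most $s+1$, and $\ord T_l\leq s+2$ by \eqref{eq:T1}. The first inequality follows from \eqref{eq:A} and Lemma \ref{lem:ord}b). From \eqref{eq:B} and \eqref{eq:C} we obtain
\begin{align*}
	\ddot{B}_l-4B_l=-x_4-T_l+2R+l\dot{Q}_l-\dot{R}\,.
\end{align*}
The right-hand side has order at most $s+2$, so Lemma \ref{lem:ord}b) gives the second inequality. The third one follows by solving \eqref{eq:B} for $C_l$.

\textit{\textbf{Step 2.}} We use \eqref{eq:orders} with $l=k$. Applying $\partial_{s+1}^2$ to \eqref{eq:A} annihilates the left-hand side and gives
\begin{align}\label{eq:s1}
	\kappa_k\xi_k\xi_{k+1}=\eta_3^2\,.
\end{align}
Applying $\partial_{s+2}$ to \eqref{eq:C}, with $T_k$ in the form \eqref{eq:T1}, gives $\partial_{s+1}C_k=-\kappa_ka_{k+1}\xi_k$. Since $\ord\xi_k\leq s$, it follows that
\begin{align*}
	\partial_{s+1}^2C_k=-\kappa_k\xi_k\xi_{k+1}\,.
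\end{align*}
Therefore, applying $\partial_{s+1}^2$ to \eqref{eq:B} yields
\begin{align*}
	0=(1+2k)\kappa_k\xi_k\xi_{k+1}-2\left(g(x_6)\eta_3^2+\eta_4^2+\eta_5^2\right).
\end{align*}
With \eqref{eq:s1} and $1+2k=2\kappa_k$, this becomes
\begin{align}\label{eq:key}
	(g(x_6)-\kappa_k)\eta_3^2+\eta_4^2+\eta_5^2=0\,.
\end{align}
As $g(x_6)>\kappa_k$, we conclude that $\eta_3=\eta_4=\eta_5=0$. Hence $x_4$, $x_5$ and $x_6$ have order at most $s-1$, and $\ord R\leq s$. Moreover, $\xi_k\xi_{k+1}=0$ by \eqref{eq:s1}.

\textit{\textbf{Step 3.}} Either $\xi_k$ vanishes identically, or $\xi_{k+1}$ vanishes on the nonempty open set where $\xi_k\neq 0$. After shrinking $W$, we thus have $\xi_l\equiv 0$ for some $l\in\{k,k+1\}$. Then $\ord w_l\leq s-1$ and $\ord a_l\leq s$.

One of the functions $w_{l-1}$, $w_{l+1}$ belongs to $\{w_k,w_{k+1}\}$ and has order at most $s$. Because of $a_l=\kappa_lw_{l+1}-\kappa_{l-1}w_{l-1}$, so has the other one. In particular, $P(l,s)$ holds, and $\ord B_l\leq s$ by Step 1.

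Now consider \eqref{eq:C} with the index $l$ and with $T_l$ in the form \eqref{eq:T2}. On the right-hand side, the term $\kappa_{l-1}\kappa_la_{l-1}a_{l+1}$ has order at most $s+1$, and all other terms have order at most $s$. Thus $\ord C_l\leq s$ by Lemma \ref{lem:ord}b), and applying $\partial_{s+1}^2$ gives
\begin{align*}
	0=2\kappa_{l-1}\kappa_l\xi_{l-1}\xi_{l+1}\,.
\end{align*}
After shrinking $W$ once more, $\xi_{l-1}\equiv 0$ or $\xi_{l+1}\equiv 0$. In the first case $P(l-1,s-1)$ holds, and in the second case $P(l,s-1)$ holds. Both $l-1$ and $l$ lie in $\{k-1,k,k+1\}$.\hfill$\square$
\begin{proposition}\label{prop:noparam}
	If a parameterization of \eqref{eq:ex} on $W$ has order at most $r$ and $F_x$ is a submersion, then $g(x_6)\leq r+\tfrac{1}{2}$ on $W$.
\end{proposition}
\textit{Proof.} Suppose that $g(x_6)>r+\tfrac{1}{2}$ at some point of $W$. Since $F_x$ is a submersion, some partial derivative $\partial x_6/\partial y_j^{(l)}$ is nonzero there. Shrink $W$ so that both conditions hold throughout, and let $\ord$ refer to this component $y_j$.

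Since $w_0=2x_1$ and $w_1=2x_3$, the property $P(0,r)$ holds. Assume that $P(k,r-i)$ holds on a nonempty open set, where $0\leq i\leq r$ and $|k|\leq i$. Then $\kappa_k\leq r+\tfrac{1}{2}<g(x_6)$, and Lemma \ref{lem:descent} gives $P(k',r-i-1)$ on a nonempty open subset, with $|k'|\leq i+1$. After $r+1$ steps we obtain a nonempty open set on which $\ord x_6\leq-1$. This contradicts $\partial x_6/\partial y_j^{(l)}\neq 0$.\hfill$\square$

\textit{Proof of Theorem \ref{thm:main}a).} Suppose that there is a flat output of order $q$ at a point of the open set $U=\{g(x_6)>4q+\tfrac{17}{2}\}$. Proposition \ref{prop:bound} with $n=9$ and $m=5$ provides a parameterization of order at most $r=4q+8$ for which $F_x$ is a submersion and $g(x_6)>r+\tfrac{1}{2}$. This contradicts Proposition \ref{prop:noparam}.\hfill$\square$
\begin{remark}
	The idea of making an integer $k$ appear through a descent along a three-term recurrence is borrowed from the polynomial Pell equation, which Denef \cite{Denef78} used to define the integers in polynomial rings. Here $\tfrac{\D}{\D t}$ plays the role of the indeterminate. The passage between neighboring representations also resembles the cascade method of Laplace for linear hyperbolic equations.
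\end{remark}
\begin{remark}
	One might expect that, for a polynomial system, a flat output can be continued analytically to almost all points without a change of its order. The flat outputs in the appendix contain $\sqrt{\kappa_k-g(x_6)}$, and their continuations cease to be real where $g(x_6)$ exceeds $\kappa_k$. Correspondingly, the conclusion drawn from \eqref{eq:key} requires real-valued functions. Theorem \ref{thm:main}a) makes no claim about complex-valued flat outputs.
\end{remark}

\subsection{Consequences}

Near a point where it is flat, a system can be linearized by an endogenous dynamic feedback \cite{FLMR99}. For our example, no fixed compensator dimension suffices for all equilibria, even if the feedback is not required to be endogenous.
\begin{corollary}\label{cor:dyn}
	Let $g(x_6)=x_6^2+9$, and apply to \eqref{eq:ex} a smooth compensator
	\begin{align*}
		\dot{\chi}=\alpha(x,\chi,\nu)\,,\quad u=\beta(x,\chi,\nu)\,,\quad\dim(\chi)=d\,.
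	\end{align*}
	If the closed loop is static feedback linearizable near $(\bar{x},\bar{\chi},\bar{\nu})$, then $d>\bar{x}_6^2$.
\end{corollary}
\textit{Proof.} Let $y$ consist of the first variables of the integrator chains of the Brunovsk\'y normal form. The lengths of these chains sum to $9+d$. Expressing $x$ and $u$ in the coordinates of the normal form thus gives a parameterization of order at most $d+8$, for which $F_x$ is a submersion that takes the value $\bar{x}$. By Proposition \ref{prop:noparam}, $\bar{x}_6^2+9\leq d+\tfrac{17}{2}$.\hfill$\square$

In \eqref{eq:main}, the order grows as the state tends to infinity. It can also be unbounded over a bounded part of the state space.
\begin{corollary}\label{cor:local}
	There is a polynomial system with nine states and five inputs which is flat on an open and dense subset of $\M$ and satisfies $\qmin>1/(4x_6^2)$ at every point with $x_6\neq 0$.
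\end{corollary}
\textit{Proof.} Take $I=\R\setminus\{0\}$ and $g(x_6)=9+x_6^{-2}$, and substitute $u_3=x_6\bar{u}_3$ in \eqref{eq:ex}. Then $R=(1+9x_6^2)\bar{u}_3^2+u_4^2+u_5^2$, so the new system is polynomial. On the open and dense set $x_6\neq 0$, the substitution is an invertible input transformation and does not change $\qmin$. The claim follows from Theorem \ref{thm:main}.\hfill$\square$

This system is not flat at the points with $x_6=0$, since $\qmin$ is bounded near any point where it is finite.
\begin{corollary}\label{cor:affine}
	For every $m\geq 5$, there is a polynomial control-affine system with $m$ inputs and $2m+4$ states which is flat on an open and dense set containing all equilibria, and for which $\qmin\to\infty$ as $|x_6|\to\infty$, uniformly in the other coordinates.
\end{corollary}
\textit{Proof.} Take $g(x_6)=x_6^2+9$ and add $m-5$ uncoupled integrators to \eqref{eq:ex}. Appending their states to a flat output of \eqref{eq:ex} gives a flat output of the enlarged system. Conversely, a parameterization of the enlarged system contains one of \eqref{eq:ex}. By Propositions \ref{prop:bound} and \ref{prop:noparam}, a flat output of order $q$ can therefore exist only where
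\begin{align*}
	x_6^2+9\leq m+\tfrac{7}{2}+(m-1)q\,.
\end{align*}
Now prolong each input once. The resulting system is control-affine and has the same points, equilibria and flat outputs. A flat output of order $q$ of this system is one of order $q+1$ before the prolongation.\hfill$\square$

\section{CONCLUSIONS}

A polynomial system can be flat at generic points and at all equilibria although no finite order suffices for its real-valued local flat outputs. Thus, no number attached to a system bounds the required order in general, unless it also takes the operating region into account. Our example is larger than that of \cite{GKS22}, and we do not claim that its dimensions or the constants in \eqref{eq:main} are optimal. We leave open whether a single polynomial system with two, three or four inputs can behave in this way.

\section*{APPENDIX}

\subsection{Flatness of \eqref{eq:ex} and Proof of Theorem \ref{thm:main}b)}

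We choose four components of the flat output in such a way that the remaining dynamics are linear, with coefficients determined by these four components. The fifth component then comes from the classical canonical form of linear time-varying single-input systems \cite{Silverman66}.

Fix an integer $k\geq 0$ and a sign, and write $\kappa=\kappa_k$. On the open set $\M_k=\{g(x_6)<\kappa\}$, put
\begin{align*}
	e=\pm\sqrt{\kappa-g(x_6)}
\end{align*}
and
\begin{align}\label{eq:y14}
	\begin{aligned}
		y_1&=\sqrt{\kappa}\,w_k-x_4\,,&y_2&=\sqrt{\kappa}\,w_{k+1}-x_4\,,\\
		y_3&=u_4-eu_3\,,&y_4&=x_6\,.
	\end{aligned}
\end{align}
We abbreviate $v=x_4$, $\sigma=y_1+y_2$ and $\delta=\tfrac{1}{2}(y_2-y_1)$. The symbol $*$ stands for any function, or vector of functions, of $y_1,\ldots,y_4$ and their time derivatives. Note that $e$ is a function of $y_4$.

\textit{\textbf{Reduction to a linear system.}} From $u_3=\dot{v}$, $\sqrt{\kappa}\,a_k=\dot{v}+\dot{y}_1$ and $\sqrt{\kappa}\,a_{k+1}=\dot{v}+\dot{y}_2$, we obtain
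\begin{align*}
	Q_k=\dot{v}^2+\dot{\sigma}\dot{v}+*\,,\qquad R=\kappa\dot{v}^2+2ey_3\dot{v}+*
\end{align*}
and
\begin{align*}
	T_k+\tfrac{1}{2}\dot{Q}_k&=\kappa^2(a_k^2+a_{k+1}^2)+\tfrac{\kappa}{2}(a_k\dot{a}_{k+1}-a_{k+1}\dot{a}_k)\\
	&=2\kappa\dot{v}^2+(2\kappa\dot{\sigma}+\ddot{\delta})\dot{v}-\dot{\delta}\ddot{v}+*\,.
\end{align*}
Let $z=(x_5,\,A_k,\,B_k,\,C_k+\tfrac{1}{2}Q_k)^T$ and $\gamma=\kappa\dot{\sigma}-2ey_3$. Equation \eqref{eq:B} reads $\dot{z}_3=-z_4+\kappa Q_k-R$. When the expressions above are inserted into \eqref{eq:A}--\eqref{eq:C}, all terms in $\dot{v}^2$ cancel. Together with the equation for $\dot{x}_5$, we get
\begin{align*}
	\dot{z}_1&=-z_1+e\dot{v}+*\,,\\
	\dot{z}_2&=v+\dot{\sigma}\dot{v}+*\,,\\
	\dot{z}_3&=-z_4+\gamma\dot{v}+*\,,\\
	\dot{z}_4&=-4z_3+v+(2\gamma+\ddot{\delta})\dot{v}-\dot{\delta}\ddot{v}+*\,.
\end{align*}
This has the form $\dot{z}=Kz+b_0v+b_1\dot{v}+b_2\ddot{v}+*$ with
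\begin{align*}
	K=\begin{pmatrix}-1&0&0&0\\0&0&0&0\\0&0&0&-1\\0&0&-4&0\end{pmatrix},\quad
	\begin{aligned}
		b_0&=(0,1,0,1)^T,\\
		b_1&=(e,\dot{\sigma},\gamma,2\gamma+\ddot{\delta})^T,\\
		b_2&=(0,0,0,-\dot{\delta})^T.
	\end{aligned}
\end{align*}
For a column vector $h$ of functions, put $\nabla h=Kh-\dot{h}$. Define
\begin{align*}
	\hat{z}&=z-b_2\dot{v}-(b_1+\nabla b_2)v\,,\\
	b&=b_0+\nabla b_1+\nabla^2b_2\,.
\end{align*}
In the time derivative of $\hat{z}$, the terms in $\dot{v}$ and $\ddot{v}$ cancel, leaving
\begin{align}\label{eq:lin}
	\dot{\hat{z}}=K\hat{z}+bv+*\,.
\end{align}

\textit{\textbf{The fifth component.}} Let
\begin{align*}
	y_5&=\det(b,\nabla b,\nabla^2b,\hat{z})\,,\\
	\Delta&=\det(b,\nabla b,\nabla^2b,\nabla^3b)\,.
\end{align*}
We claim that $y=(y_1,\ldots,y_5)$ is a flat output at every point of $\M_k$ where $\Delta\neq 0$.

Write $y_5=c_0\hat{z}$, where $c_0$ is the row vector of cofactors of the last column, and put $c_{i+1}=\dot{c}_i+c_iK$. The entries of $b$ and of all $c_i$, as well as $\Delta$, are of the type $*$. For every column vector $h$,
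\begin{align*}
	c_{i+1}h=\tfrac{\D}{\D t}(c_ih)+c_i\nabla h\,.
\end{align*}
By induction on $i$, it follows that $c_i\nabla^lb=0$ for $i+l\leq 2$ and $c_i\nabla^lb=\Delta$ for $i+l=3$. In particular, $c_0,\ldots,c_3$ are linearly independent where $\Delta\neq 0$. By \eqref{eq:lin},
\begin{align*}
	y_5^{(i)}&=c_i\hat{z}+*\,,\qquad i=0,\ldots,3\,,\\
	y_5^{(4)}&=c_4\hat{z}+\Delta v+*\,.
\end{align*}
Hence $\hat{z}$ and $v=x_4$, and then also $z$, are smooth functions of $y$ and its time derivatives.

The remaining variables are recovered as follows. Equation \eqref{eq:y14} gives $x_6$, $w_k$ and $w_{k+1}$, and \eqref{eq:rec} gives all other $w_l$. This yields $x_1=\tfrac{1}{2}w_0$, $x_2=\dot{x}_1$, $x_3=\tfrac{1}{2}w_1$, and all $a_l$ and $Q_l$. From $z$ we get $x_5$, $A_k$, $B_k$ and $C_k$, and then $x_7$, $x_8$ and $x_9$ by \eqref{eq:ABC}. Finally, $u=(\dot{x}_2,\dot{x}_3,\dot{x}_4,\dot{x}_5+x_5,\dot{x}_6)$. This proves the claim.

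\textit{\textbf{The order of $y$.}} In this paragraph, orders count derivatives of $u$, and functions of $x$ alone have order $-1$. The functions $w_0$ and $w_1$ have order $-1$, and by \eqref{eq:rec}, $w_l$ has order at most $l-2$ for $l\geq 1$. Thus $y_1$ and $y_2$ have order at most $k-1$, while $y_3$ and $y_4$ have order at most $0$. Consequently, $z$ and $b_2$ have order at most $k$, $b_1$ and $\hat{z}$ at most $k+1$, and $b$ at most $k+2$. So $y$ is a flat output of order $k+4$.

\textit{\textbf{Equilibria.}} At an equilibrium in $\M_k$, all time derivatives vanish, $u_3=0$ and $u_4=x_5$. Hence $y_3=x_5$ and $\gamma=-2ex_5$. At this point, $\nabla^lb=K^lb$ and
\begin{align*}
	b=b_0+Kb_1=(-e,\;1,\;4ex_5,\;1+8ex_5)^T.
\end{align*}
The matrix $K$ has the distinct eigenvalues $-1$, $0$, $-2$, $2$, with the left eigenvectors
\begin{align*}
	(1,0,0,0),\quad(0,1,0,0),\quad(0,0,2,1),\quad(0,0,-2,1).
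\end{align*}
Their products with $b$ are $-e$, $1$, $1+16ex_5$ and $1$. If the sign of $e$ is chosen such that $ex_5\geq 0$, none of these products vanishes. The pair $(K,b)$ is then controllable, which means that $\Delta\neq 0$ at the equilibrium.

\textit{\textbf{Generic points.}} For fixed $x_6$ with $g(x_6)<\kappa$, the function $\Delta$ is a polynomial in finitely many of the other coordinates of $\M$. Setting all other coordinates to zero gives an equilibrium with $x_5=0$, so this polynomial is nonzero for either sign of $e$. Hence $\{\Delta\neq 0\}$ is open and dense in $\M_k$.

Finally, consider the union, over all $k\geq 0$ and both signs, of the open sets
\begin{align*}
	\left\{k-1<g(x_6)<k+\tfrac{1}{2}\,,\ \Delta\neq 0\right\}.
\end{align*}
Since the intervals $(k-1,k+\tfrac{1}{2})$ cover $[0,\infty)$, this union is dense in $\M$ and contains every equilibrium. At each of its points, $\qmin\leq k+4<g(x_6)+5$.\hfill$\square$

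\end{document}
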